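\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{FedSlide: Non-Convex Composite Federated Learning with the Optimal Number of Proximal Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite federated learning methods try to replace expensive proximal operations by cheap gradient steps. We determine how far this replacement can go in the non-convex setting. Suppose that the loss is $L$-smooth, the regularizer is $G$-Lipschitz, both are $\omega$-weakly convex, and the initial gap is $\Delta$. We prove that the number of proximal operations needed to reach stationarity $\eps$ is
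\[
\Theta\Big(\frac{\omega\Delta}{\eps^2}\min\Big\{\frac G\eps,\sqrt{\frac L\omega}\Big\}\Big)
\]
whenever $\omega\Delta/\eps^2$ is large and $G^2/\eps^2\gtrsim\log(\omega\Delta/\eps^2)$. The lower bound holds for every randomized method, even one that is given the entire loss function in advance. No amount of local computation or communication can therefore avoid it. The upper bound is attained by \textbf{FedSlide}, which keeps the accelerated communication complexity and achieves linear speedup under arbitrary data heterogeneity. Thus proximal skipping improves on accelerated methods when $\eps\gg G\sqrt{\omega/L}$, where the optimal count is of order $\eps^{-3}$ and does not depend on $L$, and it gains only a constant factor at higher accuracy. We also prove that the logarithmic condition is necessary.
\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Non-convex Composite Optimization, Proximal Skipping, Oracle Complexity, Lower Bounds.
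\end{IEEEkeywords}

\section{Introduction}
In Federated Learning (FL), $N$ clients and a server train a model without pooling their data. Structure such as sparsity or low rank is imposed through a regularizer, which gives the composite problem \cite{yuan}
\begin{equation}\label{eq:problem}
\min_{z\in\R^d}\ \phi(z)=f(z)+h(z),\qquad f=\frac1N\sum_{i=1}^Nf_i .
\end{equation}
The losses $f_i$ are smooth. The regularizer is accessed through $\prox_{\alpha h}(y)=\arg\min_x\{h(x)+\|x-y\|^2/(2\alpha)\}$, and Proximal Gradient Descent (PGD) evaluates this map once per gradient. Since a proximal operation can cost more than a gradient, Zhou, Zhong, Shi, Wen and Yu \cite{fedcanon} treat the number of such operations as a separate resource. Their method FedCanon uses one per round, for non-convex losses and a weakly convex regularizer whose squared subgradient norms are at most $B_h=G^2$. Their work raises three questions.

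\textbf{Q1: The Cost of Accuracy below the Residual}.
The bound of \cite{fedcanon} on squared stationarity contains the residual $B_h$. This accuracy needs no proximal operation at all, because $\dist(0,\partial\phi(z))\le\|\nabla f(z)\|+G$. The range of interest is therefore $\eps<G$. FedNMap \cite{fednmap} reaches it with a proximal operation in every local step. FedDR \cite{feddr} and REC-FedDyn \cite{dai} reach it with one per round, and their proximal counts have the same order as that of PGD. None of these counts improves when the regularizer is weak.

\textbf{Q2: Fewer Proximal Operations than Gradients}.
ProxSkip \cite{proxskip} reduces the proximal count of PGD on strongly convex problems, but the non-convex analysis in \cite{guo} gives no such reduction. Accelerated proximal point methods \cite{catalyst,kong} use about $\sqrt{L\omega}\Delta/\eps^2$ gradients on $\omega$-weakly convex problems, and equally many proximal operations. For convex problems, sliding methods \cite{lan,mopes} do separate the costs of two oracles. It is natural to ask how large this separation can be for \eqref{eq:problem}.

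\textbf{Q3: The Limit When Everything Else Is Free}.
Lower bounds for stationarity count derivative evaluations \cite{carmon}, subgradients \cite{lipan}, or saddle-point gradients \cite{wu,panzheng}. Lower bounds for proximal oracles are known for convex sums \cite{woodworth}. A recent $\eps^{-2}$ barrier for non-convex composite problems \cite{barrier} is obtained from constrained problems, where $h$ has no finite Lipschitz constant. These results do not show how the proximal count depends on $G$. To limit all skipping schemes, a bound must also survive an unrestricted number of gradient steps between proximal operations.

\begin{table}[htbp]
\centering
\caption{Leading-Order Costs with Exact Gradients and Full Participation.}\label{tab}
\begin{tabular}{c|ccc}
\toprule
\textbf{Methods}&\textbf{Proximal Operations}&\textbf{Rounds}&\textbf{Range}\\
\midrule
FedCanon \cite{fedcanon}&$L\Delta/\eps^2$&$L\Delta/\eps^2$&$\eps\gtrsim G$\\
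PGD, FedDR \cite{feddr}, REC-FedDyn \cite{dai}&$L\Delta/\eps^2$&$L\Delta/\eps^2$&any $\eps$\\
Accelerated methods \cite{catalyst,kong} (up to logarithms)&$\sqrt{L\omega}\Delta/\eps^2$&$\sqrt{L\omega}\Delta/\eps^2$&any $\eps$\\
\midrule
FedSlide (Theorem \ref{thm:upper})&$\min\{\omega G/\eps,\sqrt{L\omega}\}\Delta/\eps^2$&$\sqrt{L\omega}\Delta/\eps^2$&$\eps\le G$\\
Lower bound (Theorem \ref{thm:lower})&$\min\{\omega G/\eps,\sqrt{L\omega}\}\Delta/\eps^2$&unrestricted&$\eps^2\log(\omega\Delta/\eps^2)\lesssim G^2$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contributions.} We answer these questions as follows; see TABLE \ref{tab}.
\begin{itemize}
\item \textbf{A Method That Skips Proximal Operations.} FedSlide saves a factor of order $\max\{1,(\eps/G)\sqrt{L/\omega}\}$ in proximal operations over accelerated methods, with the same order of rounds. It has no residual error and needs no bound on heterogeneity.
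\item \textbf{A Matching Lower Bound for a Known Loss.} This is the main result. It allows randomization, arbitrary queries and all admissible proximal step sizes. It holds for a convex quadratic loss with a weakly convex regularizer, and also for a weakly convex loss with a convex regularizer.
\item \textbf{The Range of Validity.} The lower bound needs $G^2/\eps^2\gtrsim\log(\omega\Delta/\eps^2)$. An extrapolation method beats the bound when this condition fails, so the logarithm cannot be replaced by any function of smaller order.
\end{itemize}

\textbf{Notation.} Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $x[k]$ is the $k$th entry of $x$. The positive part $x_+$, minima of vectors, and shifts by scalars are taken entrywise. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ are absolute.

\section{Proposed Algorithm}
We first state the assumptions and the complexity model, and then describe the method.

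\subsection{Problem Formulation}
A function $\psi$ is $\kappa$-weakly convex if $\psi+\frac\kappa2\|\cdot\|^2$ is convex. Its subdifferential is $\partial\psi(x)=\partial(\psi+\frac\kappa2\|\cdot\|^2)(x)-\kappa x$.

\begin{assumption}\label{a1}
The initial point satisfies $\phi(z^0)-\inf\phi\le\Delta$, where $\Delta>0$.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_i$ has an $L$-Lipschitz gradient, and the average $f$ is $m$-weakly convex with $0\le m\le L$.
\end{assumption}
\begin{assumption}\label{a3}
The function $h:\R^d\to\R$ is $G$-Lipschitz and $\rho$-weakly convex with $0\le\rho\le L$.
\end{assumption}
\begin{assumption}\label{a4}
With a batch of size $B$, each client obtains an unbiased gradient estimate of variance at most $\sigma^2/B$. Given the past, the estimates of different clients are independent.
\end{assumption}

General non-convex losses correspond to $m=L$. Nothing is assumed about the similarity of the $f_i$. We suppose that $\omega=\max\{m,\rho\}>0$ and write
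\begin{equation}\label{eq:TK}
\cT=\frac{\omega\Delta}{\eps^2},\qquad \cK=\min\Big\{\frac G\eps,\sqrt{\frac L\omega}\Big\},\qquad J=\Big\lceil\log_2\frac{2L}\omega\Big\rceil .
\end{equation}

A point $z$ is \emph{$\eps$-stationary} if $\dist(0,\partial\phi(z))\le\eps$. It is \emph{nearly $\eps$-stationary} if it lies within distance $\eps/\omega$ of such a point. The second notion is the usual one for weakly convex problems \cite{davis}. It also covers the criterion of \cite{fedcanon}. Indeed, let $z^+=\prox_{\alpha h}(z-\alpha\nabla f(z))$ with $\alpha\le1/(2L)$. If $\|z-z^+\|/\alpha\le\eps/2$, then $z^+$ is $\eps$-stationary and $\|z-z^+\|\le\eps/\omega$.

A \emph{proximal call} takes $y\in\R^d$ and $0<\alpha<1/\rho$ (any $\alpha>0$ if $\rho=0$), and returns $\prox_{\alpha h}(y)$ and $h(y)$. A \emph{known-loss method} is a randomized procedure that is given $f$, $z^0$ and all parameters, may compute anything, and learns about $h$ only through proximal calls. Let $\mathsf P(\eps)$ be the least number of calls with which such a method returns a nearly $\eps$-stationary point with probability at least $1/2$, on every instance of Assumptions \ref{a1}--\ref{a3} in every dimension. A known-loss method can simulate any federated protocol that accesses $h$ by proximal calls.

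\subsection{The FedSlide Algorithm}
In one round, the server broadcasts a point and averages the clients' gradient estimates there. This exchanges $2d$ floats per client and estimates $\nabla f$ with variance at most $\sigma^2/(NB)$. Only the server makes proximal calls.

The building block $\mathrm{Acc}(\psi,M,r,v_0,K)$ is a standard accelerated method \cite{gasnikov} for a convex $M$-smooth $\psi$ plus a convex $r$. Set $a_k=k/(4M)$, $A_k=k(k+1)/(8M)$ and $u_0=v_0$. For $k\in[K]$, compute
\begin{equation}\label{eq:acc}
\begin{aligned}
y_k&=(A_{k-1}u_{k-1}+a_kv_{k-1})/A_k,\\
v_k&=\arg\min_v\Big\{\tfrac12\|v-v_0\|^2+\sum_{j\le k}a_j\langle g_j,v\rangle+A_kr(v)\Big\},\\
u_k&=(A_{k-1}u_{k-1}+a_kv_k)/A_k,
\end{aligned}
\end{equation}
where $g_k$ estimates $\nabla\psi(y_k)$. The output is $(u_K,v_K)$.

Algorithm \ref{alg:stage} approximates $\prox_{\phi/\lambda}(a)$. It summarizes the regularizer by a vector $c^s$, which costs one proximal call and is then kept fixed for $K$ rounds. During these rounds $r_s$ is quadratic, so \eqref{eq:acc} is explicit. Algorithm \ref{alg:main} repeats this stage. Phase I finds a nearly stationary point, and Phase II turns it into a stationary one.

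\begin{algorithm}[htbp]
\caption{$\mathrm{Stage}(a,\lambda,\delta,e)$}\label{alg:stage}
\begin{algorithmic}
\STATE Set $F=f+\frac\lambda4\|\cdot-a\|^2$, $L_F=L+\lambda$, $\eta=e^2/(\lambda G^2)$ and $L_H=2/\eta$.
\STATE Use the batch size $B=\max\{1,\lceil5\sigma^2\sqrt{\lambda/L_F}/(N\delta e^2)\rceil\}$.
\IF{$L_H>L_F$}
\STATE \textbf{Return} the first output of $\mathrm{Acc}\big(F,L_F,h+\frac\lambda4\|\cdot-a\|^2,a,\lceil2\delta^{-1}\sqrt{L_F/\lambda}\rceil\big)$.
\ENDIF
\STATE Set $S=\lceil6G/(\delta e)\rceil$, $K=\lceil\sqrt{L_F/L_H}\rceil$, $x^0=v^0=a$ and $\theta_1=1$.
\FOR{$s=1,\dots,S$}
\STATE $w^s=(1-\theta_s)x^{s-1}+\theta_sv^{s-1}$ and $c^s=(w^s-\prox_{\eta h}(w^s))/\eta+\frac\lambda2(w^s-a)$.
\STATE $\psi_s(u)=F((1-\theta_s)x^{s-1}+\theta_su)/\theta_s$ and $r_s(u)=\langle c^s,u\rangle+\frac{\theta_sL_H}2\|u-v^{s-1}\|^2$.
\STATE $(u^s,v^s)=\mathrm{Acc}(\psi_s,\theta_sL_F,r_s,v^{s-1},K)$ and $x^s=(1-\theta_s)x^{s-1}+\theta_su^s$.
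\STATE Let $\theta_{s+1}\in(0,1)$ solve $(1-\theta_{s+1})/\theta_{s+1}^2=1/\theta_s^2$.
\ENDFOR
\STATE \textbf{Return} $x^S$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{FedSlide}\label{alg:main}
\begin{algorithmic}
\STATE Set $e=\eps/20$, $\lambda_j=2^{j+3}\omega$ for $j\ge0$, and $T=\lceil\lambda_0\Delta/e^2\rceil$.
\STATE \textbf{Phase I:} For $t=0,\dots,T-1$, set $z^{t+1}=\mathrm{Stage}(z^t,\lambda_0,1/2,e)$. Let $y^0=z^t$ for a uniformly random $t<T$.
\STATE \textbf{Phase II:} For $j=0,\dots,J-1$, set $y^{j+1}=\mathrm{Stage}(y^j,\lambda_j,1/(20J),e/(10J))$.
\STATE Obtain an estimate $g$ of $\nabla f(y^J)$ with $B=\max\{1,\lceil\sigma^2/(Ne^2)\rceil\}$.
\STATE \textbf{Return} $z^{\rm out}=\prox_{h/\lambda_J}(y^J-g/\lambda_J)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
The function $\phi$ is $2\omega$-weakly convex. For $\lambda\ge8\omega$, define
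\[
\cG_\lambda(x)=\lambda\|x-\prox_{\phi/\lambda}(x)\|.
\]
The point $\prox_{\phi/\lambda}(x)$ is $\cG_\lambda(x)$-stationary, so $\cG_\lambda(x)\le\eps$ implies that $x$ is nearly $\eps$-stationary. The following lemma describes one stage and is proved in Appendix \ref{app:stage}.

\begin{lemma}\label{lem:stage}
Suppose that Assumptions \ref{a2}--\ref{a4} hold, $\lambda\ge8\omega$, $0<\delta\le1$ and $0<e\le G$. Let $\Phi=\phi+\frac\lambda2\|\cdot-a\|^2$. The output $x^+$ of Algorithm \ref{alg:stage} satisfies
\begin{equation}\label{eq:stage}
\E[\Phi(x^+)-\min\Phi]\le\frac{\delta^2\cG_\lambda(a)^2+e^2}{\lambda}.
\end{equation}
The stage uses at most $7\delta^{-1}\min\{G/e,\sqrt{L_F/\lambda}\}$ proximal calls and $10\delta^{-1}\sqrt{L_F/\lambda}$ rounds.
\end{lemma}

\subsection{Convergence under General Non-Convex Settings}
Summing \eqref{eq:stage} over Phase I bounds the mean of $\cG_{\lambda_0}^2$. In Phase II the measure $\cG_{\lambda_j}$ grows by at most a constant factor in total, and for $\lambda_J\ge16L$ it controls a true subgradient. Details are in Appendix \ref{app:upper}.

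\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{a1}--\ref{a4} hold and $\eps\le G$. Phase I of FedSlide makes $\mathcal O((1+\cT)\cK)$ proximal calls, and $y^0$ is nearly $\eps$-stationary with probability at least $24/25$. The final output satisfies $\E\dist(0,\partial\phi(z^{\rm out}))^2\le\eps^2$. The whole method uses
\begin{align*}
&\mathcal O\big((\cT+J^3)\cK\big)&&\text{proximal calls,}\\
&\mathcal O\big((\cT+J)\sqrt{L/\omega}\big)&&\text{rounds,}\\
&\mathcal O\big((\cT+J)\sqrt{L/\omega}+(\cT+J^5)\sigma^2/(N\eps^2)\big)&&\text{samples per client.}
\end{align*}
\end{theorem}

The proximal count is independent of the noise, the number of clients and the heterogeneity. When $G/\eps\le\sqrt{L/\omega}$, the constant $L$ enters it only through the additive term $J^3\cK$.

\subsection{A Matching Lower Bound}
A chain of $\cT$ non-convex steps, each delayed by $\cK$ convex links, would give the desired bound. Two requirements prevent the use of the usual chains. First, the non-convex part must be allowed to belong to a loss that the method knows completely. Second, the chain of \cite{carmon} has Lipschitz constant of order $\eps\sqrt\cT$, which can be far larger than $G$. We build a public function with Lipschitz constant $\mathcal O(\eps\sqrt{\log\cT})$, and place all hidden information in a convex function.

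Fix integers $T,D\ge1$ and an even $n\ge2$, and set
\[
\Lambda=\sqrt{6\log_2(16T+18)},\quad R=50\Lambda(9T+10),\quad G_0=3n+4\Lambda+8,\quad \delta_0=\tfrac14n^{-3/2}.
\]
The variable $x$ consists of a scalar $q_0$ and vectors $p_\ell,q_\ell\in\R^D$ for $\ell\in[nT]$. We call the index $\ell$ a \emph{relay} if it is a multiple of $n$, and \emph{ordinary} otherwise.

\emph{The public part.} Let $Z(r)=\max_{0\le s\le\Lambda}(sr-s^2/2)$ be the Huber function. Put
\[
\xi_0=q_0+1,\qquad \xi_i=\min\{p_{in}-1,\ q_{in}+1\}\ \ (i\in[T]),\qquad r_i=\|(\xi_i,\dots,\xi_T)_+\|,\qquad r_{T+1}=0,
\]
and define
\begin{align}
W(x)&=\max_{0\le i\le T+1}\{-8i-Z(r_i)\}+\|(-q_0,-q_n,\dots,-q_{nT})_+\|,\label{eq:W}\\
V(x)&=\min_y\{W(y)+\|y-x\|^2\},\qquad Q(x)=\frac{n^2}2\sum_{\ell\ \rm ordinary}\|p_\ell-q_\ell\|^2.\notag
\end{align}

\emph{The hidden part.} For $\pi\in[D]^{nT}$, write $p^\pi_\ell=p_\ell[\pi_\ell]$, $q^\pi_\ell=q_\ell[\pi_\ell]$ and $q^\pi_0=q_0$. Let $w_\ell=n^{-1/2}$ at relays, including $\ell=0$, and $w_\ell=1$ otherwise. The $\ell$th \emph{link} is $b_\ell(x)=w_{\ell-1}q^\pi_{\ell-1}-w_\ell p^\pi_\ell$ for $\ell\in[nT]$. The entries $p_{in}[k]$ with $i\in[T]$ and $k\ne\pi_{in}$ are \emph{decoys}, and $p^{\rm dec}$ is the vector of all decoys. Define
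\begin{equation}\label{eq:H}
U_\pi(x)=n\|(b(x)-\delta_0)_+\|+(2\Lambda+4)\|(p^{\rm dec}-1)_+\|,\qquad H_\pi(x)=\max\{U_\pi(x),\ G_0(\|x\|-R)\}.
\end{equation}
The function $U_\pi$ is convex, nonnegative and zero at the origin. Different links involve different coordinates, so $U_\pi$ is $(G_0/2)$-Lipschitz. Hence $H_\pi$ is convex and $G_0$-Lipschitz. Its second term is inactive for $\|x\|<R$, and is the only active term for $\|x\|>2R$. The hard objective is
\[
\phi_\pi=Q+V+H_\pi .
\]
The next two lemmas are proved in Appendices \ref{app:W} and \ref{app:stat}.

\begin{lemma}\label{lem:W}
The function $W$ is $1$-weakly convex and $(\Lambda+1)$-Lipschitz, with $W(0)\le0$ and $W\ge-8(T+1)$. Every $g\in\partial W(x)$ has nonpositive entries, and its entry at $p_{in}[k]$ is at least $-(p_{in}[k]-1)_+$. Moreover:
\begin{enumerate}
\item[(a)] If $p^{\rm dec}\le1$, then $\langle g,x\rangle\ge-R/50$.
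\item[(b)] If in addition $p^\pi_{in}\ge q^\pi_{(i-1)n}-1$ for all $i\in[T]$ and $p^\pi_{nT}<5$, then $\|g\|\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stat}
Every $\frac1{50}$-stationary point $x$ of $\phi_\pi$ satisfies $\|x\|\le2R$ and $p^\pi_{nT}\ge4$.
\end{lemma}

A successful method must therefore locate the last index $\pi_{nT}$. In Appendix \ref{app:lower} we show that, with high probability, each proximal call reveals at most two further indices. Rescaling gives the main result.

\begin{theorem}\label{thm:lower}
Suppose that $\cT\ge C$ and $G^2\ge C\eps^2\log\cT$. There are a loss $f$ and a finite family of regularizers satisfying Assumptions \ref{a1}--\ref{a3}, with $f_1=\dots=f_N=f$, for which the following holds. On a uniformly random member of the family, every known-loss method with at most $c\,\cT\cK$ proximal calls returns a nearly $\eps$-stationary point with probability at most $1/10$. If $\rho\ge m$, the loss is a convex quadratic. If $m>\rho$, the regularizers are convex. Consequently,
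\begin{equation}\label{eq:main}
\mathsf P(\eps)=\Theta\Big(\frac{\omega\Delta}{\eps^2}\min\Big\{\frac G\eps,\sqrt{\frac L\omega}\Big\}\Big).
\end{equation}
\end{theorem}

\begin{remark}
For general non-convex losses, \eqref{eq:main} equals $\Theta(L\Delta/\eps^2)$. In the range of Theorem \ref{thm:lower}, no skipping scheme then improves on PGD by more than a constant factor. For a method with one proximal call per round, such as FedCanon, \eqref{eq:main} also bounds the number of rounds from below, even with identical clients and unlimited local work.
\end{remark}

\begin{remark}
The proof also applies to the number of sequential batches of proximal calls, for any fixed batch size; only $D$ changes. Letting all clients query the regularizer in parallel therefore does not help. The theorem concerns methods that use the proximal map as a black box. It does not restrict methods that exploit a formula for one particular penalty.
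\end{remark}

\subsection{Convergence near the Residual}
One might expect \eqref{eq:main} to hold for all $\eps\le cG$. This is false. A long descent path is nearly straight on most intervals at some scale, so a method can extrapolate along its own path, and the Lipschitz bound limits the cost of the prediction error. Appendix \ref{app:window} makes this precise.

\begin{theorem}\label{thm:window}
If $\eps\le G$ and $\cT\ge2$, then
\[
\mathsf P(\eps)\le C\,\cT\cK\Big(\frac{G^2}{\eps^2\log\cT}\Big)^{1/5}.
\]
In particular, $\mathsf P(\eps)=o(\cT\cK)$ whenever $G^2/\eps^2=o(\log\cT)$.
\end{theorem}

\begin{remark}
Even for general non-convex losses, any fixed fraction of the residual $B_h$ can thus be reached with $o(L\Delta/\eps^2)$ proximal calls as $L\Delta/\eps^2\to\infty$. The method behind Theorem \ref{thm:window} minimizes $f$ plus a norm globally. It is meant to delimit \eqref{eq:main}, and it is not computationally efficient for non-convex $f$.
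\end{remark}

\section{Conclusion}
We determined, up to absolute constants, the proximal complexity of non-convex composite FL for $G^2/\eps^2\gtrsim\log\cT$. FedSlide attains it with ordinary stochastic gradient rounds, and complete knowledge of the loss would not reduce its order. The logarithmic condition is necessary. The exact order of $\mathsf P(\eps)$ in the remaining window $1\le G^2/\eps^2\ll\log\cT$ is left open.

\appendices

\section{Relationship with Other Algorithms and Constructions}
FedSlide is assembled from known devices. Its outer loop is the inexact proximal point method \cite{catalyst,kong}. Algorithm \ref{alg:stage} is a stochastic form of the accelerated gradient sliding of Lan and Ouyang \cite{lan}, applied to a Moreau envelope of $h$ \cite{nesterov,bohm}. Smoothing and sliding were combined to save projections in convex problems in \cite{mopes}. The increasing regularization in Phase II follows an idea of Allen-Zhu \cite{allenzhu}.

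In the lower bound, alternating links between two functions comes from \cite{arjevani,woodworth}, and hiding them by flat regions comes from \cite{woodworth}. Non-convex chains originate in \cite{carmon}, and chains with inner links also underlie the $\eps^{-3}$ minimax bounds of \cite{wu,panzheng}. The function \eqref{eq:W}, and the construction that lets it be public, are the new ingredients. Its suffix norms were suggested by Bourgain's embedding of trees in Hilbert space \cite{bourgain}. Lemma \ref{lem:flat} is a one-dimensional case of the estimates of Dorronsoro and Jones \cite{dorronsoro,jones}.

\section{Technical Lemmas}
The first lemma collects standard facts; see \cite{davis,bohm}.

\begin{lemma}\label{lem:moreau}
Let $\psi:\R^d\to\R$ be $\kappa$-weakly convex, let $\eta>0$ with $\eta\kappa<1$, and put $\psi_\eta(x)=\min_y\{\psi(y)+\|y-x\|^2/(2\eta)\}$. Then $\prox_{\eta\psi}$ is $(1-\eta\kappa)^{-1}$-Lipschitz, and
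\[
\nabla\psi_\eta(x)=(x-\prox_{\eta\psi}(x))/\eta\in\partial\psi(\prox_{\eta\psi}(x)).
\]
The function $\psi_\eta$ is $\kappa/(1-\eta\kappa)$-weakly convex, and $\psi_\eta-\|\cdot\|^2/(2\eta)$ is concave. If $\psi$ is $G$-Lipschitz, then so is $\psi_\eta$, and $\psi-\eta G^2/2\le\psi_\eta\le\psi$.
\end{lemma}

\begin{lemma}\label{lem:acc}
In \eqref{eq:acc}, let $r$ be $\mu$-strongly convex with $\mu\ge0$. Let each $g_k$ be conditionally unbiased with variance at most $\varsigma^2$. For every fixed $x$,
\[
\E\Big[(\psi+r)(u_K)-(\psi+r)(x)+\Big(\frac1{2A_K}+\frac\mu2\Big)\|v_K-x\|^2\Big]\le\frac{\|v_0-x\|^2}{2A_K}+\frac{K\varsigma^2}{4M}.
\]
\end{lemma}
\begin{proof}
Let $m_k(v)=\frac12\|v-v_0\|^2+\sum_{j\le k}a_j[\psi(y_j)+\langle g_j,v-y_j\rangle+r(v)]$. This function is $(1+\mu A_k)$-strongly convex with minimizer $v_k$. Hence
\[
m_k(v_k)-m_{k-1}(v_{k-1})\ge\tfrac12\|v_k-v_{k-1}\|^2+a_k[\psi(y_k)+\langle g_k,v_k-y_k\rangle+r(v_k)].
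\]
Smoothness, convexity and $Ma_k^2/A_k\le1/2$ give
\[
A_k(\psi+r)(u_k)-A_{k-1}(\psi+r)(u_{k-1})\le a_k[\psi(y_k)+\langle\nabla\psi(y_k),v_k-y_k\rangle+r(v_k)]+\tfrac14\|v_k-v_{k-1}\|^2.
\]
For $\zeta_k=\nabla\psi(y_k)-g_k$ we have
\[
a_k\langle\zeta_k,v_k-y_k\rangle\le a_k\langle\zeta_k,v_{k-1}-y_k\rangle+a_k^2\|\zeta_k\|^2+\tfrac14\|v_k-v_{k-1}\|^2,
\]
and the first term on the right has mean zero. Summing yields $A_K\E(\psi+r)(u_K)\le\E m_K(v_K)+a_KA_K\varsigma^2$. Finally, use $m_K(v_K)+\frac{1+\mu A_K}2\|x-v_K\|^2\le m_K(x)$ and $\E m_K(x)\le\frac12\|x-v_0\|^2+A_K(\psi+r)(x)$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $X:[0,T]\to\R^d$ be $2$-Lipschitz. For a dyadic subinterval $I$, let $\beta_I$ be the supremum on $I$ of the distance between $X$ and its affine interpolant at the endpoints of $I$. Then $\sum_I\beta_I^2/|I|\le12T$.
\end{lemma}
\begin{proof}
Let $d_I$ be this distance at the midpoint of $I$. The Haar coefficient of $X'$ on $I$ has norm $2d_I/\sqrt{|I|}$, so Bessel's inequality gives $\sum_Id_I^2/|I|\le T$. Let $\mathcal D_j(I)$ be the set of dyadic subintervals of $I$ of length $2^{-j}|I|$. Successive midpoint refinement gives $\beta_I\le\sum_{j\ge0}\max_{I'\in\mathcal D_j(I)}d_{I'}$. With $s=\sum_{j\ge0}2^{-j/2}$, the Cauchy--Schwarz inequality yields
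\[
\frac{\beta_I^2}{|I|}\le s\sum_{j\ge0}2^{-j/2}\sum_{I'\in\mathcal D_j(I)}\frac{d_{I'}^2}{|I'|}.
\]
Sum over $I$ and use $s^2<12$.
\end{proof}

\section{Proof of Lemma \ref{lem:stage}}\label{app:stage}
Let $\hat x=\prox_{\phi/\lambda}(a)$ be the minimizer of $\Phi$, and let $\varsigma^2=\sigma^2/(NB)$. The function $F$ is convex and $L_F$-smooth. By the choice of $B$,
\begin{equation}\label{eq:noise}
\frac{k\varsigma^2}{4L_F}\le\frac{e^2}{2\lambda}\qquad\text{for all }k\le10\delta^{-1}\sqrt{L_F/\lambda}.
\end{equation}
Note also that $L_H/\lambda=2G^2/e^2$.

Suppose first that $L_H>L_F$. Each of the $K=\lceil2\delta^{-1}\sqrt{L_F/\lambda}\rceil$ steps uses one round and one proximal call with step size below $2/\lambda$. The counts follow from $K\le3\delta^{-1}\sqrt{L_F/\lambda}\le3\sqrt2\,G/(\delta e)$. Since $1/(2A_K)\le4L_F/K^2\le\delta^2\lambda$, Lemma \ref{lem:acc} with $x=\hat x$ and \eqref{eq:noise} give \eqref{eq:stage}.

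Now suppose that $L_H\le L_F$, so that $G/e\le\sqrt{L_F/\lambda}$. There are $S\le7G/(\delta e)$ proximal calls and
\[
SK\le7\delta^{-1}\sqrt{L_H/(2\lambda)}\cdot2\sqrt{L_F/L_H}\le10\delta^{-1}\sqrt{L_F/\lambda}
\]
rounds. Put $H=h_\eta+\frac\lambda4\|\cdot-a\|^2$ and $\Psi=F+H$. Since $\eta\le1/\lambda$, Lemma \ref{lem:moreau} shows that $H$ is convex and $L_H$-smooth, that $c^s=\nabla H(w^s)$, and that
\begin{equation}\label{eq:smooth}
\Psi\le\Phi\le\Psi+e^2/(2\lambda).
\end{equation}
Let $\gamma_s=H(w^s)+\langle c^s,(1-\theta_s)x^{s-1}-w^s\rangle$. We have $x^s-w^s=\theta_s(u^s-v^{s-1})$. Smoothness of $H$ gives the first inequality below, and convexity of $F$ and $H$ gives the second:
\begin{align*}
\Psi(x^s)&\le\theta_s(\psi_s+r_s)(u^s)+\gamma_s,\\
\theta_s(\psi_s+r_s)(\hat x)+\gamma_s&\le(1-\theta_s)\Psi(x^{s-1})+\theta_s\Psi(\hat x)+\tfrac12\theta_s^2L_H\|\hat x-v^{s-1}\|^2.
\end{align*}
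Apply Lemma \ref{lem:acc} with $M=\theta_sL_F$ and $\mu=\theta_sL_H$. Write $E_s=\E[\Psi(x^s)-\Psi(\hat x)]$ and $\Gamma=4L_F/(K(K+1))+L_H/2\le\frac92L_H$. We obtain
\[
E_s\le(1-\theta_s)E_{s-1}+\theta_s^2\Gamma\,\E\big[\|v^{s-1}-\hat x\|^2-\|v^s-\hat x\|^2\big]+\frac{K\varsigma^2}{4L_F}.
\]
Divide by $\theta_s^2$ and sum over $s$. The sequence $\theta_s$ decreases and satisfies $\theta_s\le2/(s+1)$, so
\[
E_S\le\frac{18L_H}{S^2}\|a-\hat x\|^2+\frac{SK\varsigma^2}{4L_F}\le\delta^2\lambda\|a-\hat x\|^2+\frac{e^2}{2\lambda}.
\]
Together with \eqref{eq:smooth}, this proves \eqref{eq:stage}.\hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In Lemma \ref{lem:stage}, $\Phi$ is $(3\lambda/4)$-strongly convex. With $\hat x=\prox_{\phi/\lambda}(a)$, it follows that
\begin{equation}\label{eq:sc}
\min\Phi\le\phi(a)-\frac{3\cG_\lambda(a)^2}{8\lambda},\qquad \lambda^2\E\|x^+-\hat x\|^2\le\frac83\big(\delta^2\cG_\lambda(a)^2+e^2\big).
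\end{equation}

\emph{Phase I.} By \eqref{eq:stage}, \eqref{eq:sc} and $\phi\le\Phi$,
\[
\E\phi(z^{t+1})\le\E\phi(z^t)-\frac{\E\cG_{\lambda_0}(z^t)^2}{8\lambda_0}+\frac{e^2}{\lambda_0}.
\]
Hence $\E\cG_{\lambda_0}(y^0)^2\le8\lambda_0\Delta/T+8e^2\le16e^2=\eps^2/25$. Markov's inequality gives the claim about $y^0$.

\emph{Phase II.} Let $\hat y^j=\prox_{\phi/\lambda_j}(y^j)$ and $v=\lambda_j(y^j-\hat y^j)\in\partial\phi(\hat y^j)$. Then $\hat y^j=\prox_{\phi/\lambda_{j+1}}(\hat y^j+v/\lambda_{j+1})$. By Lemma \ref{lem:moreau},
\[
\cG_{\lambda_{j+1}}(\hat y^j)\le\frac{\|v\|}{1-2\omega/\lambda_{j+1}}\le(1+2^{-j-2})\cG_{\lambda_j}(y^j),
\]
and $\cG_{\lambda_{j+1}}$ is $6\lambda_j$-Lipschitz. Put $\gamma_j=(\E\cG_{\lambda_j}(y^j)^2)^{1/2}$. Using \eqref{eq:sc} and $6\sqrt{8/3}<10$, we get
\[
\gamma_{j+1}\le\Big(1+2^{-j-2}+\frac1{2J}\Big)\gamma_j+\frac eJ.
\]
The product of the $J$ factors is below $3$, so $\gamma_J\le3(4e+e)=15e$.

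\emph{Last step.} Write $\lambda=\lambda_J\ge16L$, $y=y^J$, $\hat y=\prox_{\phi/\lambda}(y)$ and $\zeta=g-\nabla f(y)$, so that $\E\|\zeta\|^2\le e^2$. Since $\hat y=\prox_{h/\lambda}(y-\nabla f(\hat y)/\lambda)$, we have $\lambda\|z^{\rm out}-\hat y\|\le\frac{16}{15}(L\|y-\hat y\|+\|\zeta\|)$. Thus $\lambda\|z^{\rm out}-y\|\le\frac{16}{15}(\cG_\lambda(y)+\|\zeta\|)$. The vector $\lambda(y-z^{\rm out})-g+\nabla f(z^{\rm out})$ lies in $\partial\phi(z^{\rm out})$ and has norm at most $\frac{17}{15}(\cG_\lambda(y)+\|\zeta\|)+\|\zeta\|$. Its root mean square is at most $20e=\eps$.

\emph{Costs.} Phase I has $\mathcal O(1+\cT)$ stages, each with $\mathcal O(\cK)$ calls and $\mathcal O(\sqrt{L/\omega})$ rounds. Since $\sum_{j<J}\sqrt{1+L/\lambda_j}=\mathcal O(\sqrt{L/\omega})$, Phase II uses $\mathcal O(J\sqrt{L/\omega})$ rounds and $\mathcal O(\min\{J^3G/\eps,J\sqrt{L/\omega}\})$ calls. In a stage with parameters $(\delta,e')$, the number of samples per client is at most the number of rounds plus $50\sigma^2/(N\delta^2e'^2)$. Summing over the stages and the last step completes the proof.\hfill$\square$

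\section{Proof of Lemma \ref{lem:W}}\label{app:W}
The function $\chi(\xi)=Z(\|\xi_+\|)$ is the Moreau envelope, with parameter $1$, of $\Lambda\|\xi_+\|$. It is $1$-smooth and $\Lambda$-Lipschitz, with gradient $\min\{1,\Lambda/\|\xi_+\|\}\,\xi_+\ge0$. For each $i$, the map $x\mapsto\xi(x)=(\xi_i,\dots,\xi_T)$ is $1$-Lipschitz with concave entries. Therefore
\[
-\chi(\xi(x'))\ge-\chi(\xi(x))-\langle\nabla\chi(\xi(x)),\xi(x')-\xi(x)\rangle-\tfrac12\|x'-x\|^2,
\]
where the middle term, with its sign, is convex in $x'$. So every term in the maximum in \eqref{eq:W} is $1$-weakly convex and $\Lambda$-Lipschitz. The last term of \eqref{eq:W} is convex and $1$-Lipschitz. The bounds on the values of $W$ are immediate.

By the sum, maximum and chain rules \cite{clarke}, each $g\in\partial W(x)$ equals $g'+g''$ with the following properties. The vector $g''\le0$ is a subgradient of the last term of \eqref{eq:W}. It is supported on the $q$-coordinates and satisfies $\langle g'',x\rangle\ge0$. There are convex weights $t_i$ on the indices active in the maximum such that, with $\kappa_i=\min\{1,\Lambda/r_i\}$ and
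\[
u=\sum_it_i\kappa_i\,(0,\dots,0,\xi_i,\dots,\xi_T)_+,
\]
the vector $-g'$ is obtained by dividing each entry of $u$ into nonnegative shares among the at most two coordinates that attain the corresponding minimum. The entry for $\xi_0$ goes to $q_0$. This proves the statements about the entries of $g$. It also gives
\begin{equation}\label{eq:gu}
\|g\|\ge\max\{\|g''\|,\ \|u\|/\sqrt2\}.
\end{equation}
Comparing an active index $i$ with $T+1$ gives $Z(r_i)\le8(T+1)$. Since $Z(r)\ge r-1/2$, we obtain $r_i\le8T+9$.

(a) If $p^{\rm dec}\le1$, each $\xi_i$ has at most one positive entry, which for $i\ge1$ is at $\pi_{in}$. A coordinate attaining a minimum exceeds the corresponding entry of $\xi$ by at most $1$. Using $\kappa_ir_i\le\Lambda$, we get
\[
\langle g,x\rangle\ge-\sum_it_i\kappa_i\big(r_i^2+\sqrt{T+1}\,r_i\big)\ge-\Lambda(9T+10)=-R/50.
\]

(b) If some entry of $q_0,q_n,\dots,q_{nT}$ is negative, then $\|g''\|=1$ and \eqref{eq:gu} applies. Assume that all these entries are nonnegative. We claim that $r_i\ge1$ for every active $i$. For $i=0$ this follows from $\xi_0\ge1$. For $i\ge1$, comparison with $i-1$ and $Z'(r)\le r$ give
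\[
8\le Z(r_{i-1})-Z(r_i)\le\tfrac12(r_{i-1}^2-r_i^2)=\tfrac12\|(\xi_{i-1})_+\|^2.
\]
So the only positive entry of $\xi_{i-1}$ is at least $4$. For $i=T+1$ this would mean $p^\pi_{nT}\ge5$, which is excluded. For $i\le T$ it gives $q^\pi_{(i-1)n}\ge3$, hence $p^\pi_{in}\ge2$ and $\xi_i[\pi_{in}]\ge1$. The claim follows.

Group the active indices by the integer $k\ge0$ with $2^k\le r_i<2^{k+1}$. There are at most $\log_2(16T+18)=\Lambda^2/6$ groups. Let $s_k$ be the total weight of group $k$. Since suffixes are nested,
\[
\|u\|^2=\sum_{i,i'}t_it_{i'}\kappa_i\kappa_{i'}\min\{r_i,r_{i'}\}^2\ge\sum_ks_k^2\min\{4^k,\Lambda^2/4\}.
\]
By the Cauchy--Schwarz inequality, with sums over the nonempty groups,
\[
1=\Big(\sum_ks_k\Big)^2\le\|u\|^2\sum_k\Big(4^{-k}+\frac4{\Lambda^2}\Big)\le2\|u\|^2.
\]
Now \eqref{eq:gu} gives $\|g\|\ge1/2$.\hfill$\square$

\section{Proof of Lemma \ref{lem:stat}}\label{app:stat}
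Let $g=\nabla V(x)$ and $\hat x=x-g/2$. By Lemmas \ref{lem:W} and \ref{lem:moreau}, we have $g\in\partial W(\hat x)$, $g\le0$ and $\|g\|\le\Lambda+1$. Stationarity means that, for some $\vartheta\in[0,1]$ and $y\in\partial U_\pi(x)$,
\begin{equation}\label{eq:v}
\Big\|v+(1-\vartheta)G_0\frac{x}{\|x\|}\Big\|\le\frac1{50},\qquad v=\nabla Q(x)+g+\vartheta y.
\end{equation}
The radial term is absent if $\vartheta=1$. If $\vartheta<1$ then $\|x\|\ge R$, and if $\vartheta>0$ then $\|x\|\le2R$. The convex functions $Q$ and $U_\pi$ are minimized at the origin, so $\langle\nabla Q(x),x\rangle\ge0$ and $\langle y,x\rangle\ge0$. When $\vartheta<1$, testing \eqref{eq:v} against $x/\|x\|$ therefore gives
\begin{equation}\label{eq:radial}
(1-\vartheta)G_0\le\frac1{50}-\frac{\langle g,x\rangle}{\|x\|}.
\end{equation}
The right side is at most $\Lambda+2\le G_0/4$. In all cases, $\vartheta\ge3/4$ and $\|x\|\le2R$.

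\emph{Step 1: the decoys are inactive.} Suppose that some decoy of $x$ exceeds $1$. Test \eqref{eq:v} against the unit vector proportional to $(p^{\rm dec}-1)_+$. Neither $Q$ nor the links involve decoys, and the radial term contributes a nonnegative amount. We get $\frac1{50}\ge\frac34(2\Lambda+4)-(\Lambda+1)$, which is false. So every decoy coordinate $j$ has $x[j]\le1$. Lemma \ref{lem:W} then gives
\[
0\le\hat x[j]-x[j]=-\tfrac12g[j]\le\tfrac12(\hat x[j]-1)_+\le\tfrac12(\hat x[j]-x[j]).
\]
Hence $g[j]=0$ and $\hat x[j]\le1$. By Lemma \ref{lem:W}(a) at $\hat x$, we have $\langle g,x\rangle\ge\langle g,\hat x\rangle\ge-R/50$. Then \eqref{eq:radial} gives $(1-\vartheta)G_0\le2/50$, and so
\begin{equation}\label{eq:vsmall}
\|v\|\le3/50.
\end{equation}

\emph{Step 2: the forces on the links are small.} The links contribute $\sum_\ell\tau_\ell\nabla b_\ell$ to $v$, where $\tau/(\vartheta n)$ is a subgradient of $\|(\cdot-\delta_0)_+\|$ at $b(x)$. Fix $i\in[T]$ and let $\ell_0=(i-1)n$. Denote the entries of $g$ at $q^\pi_{\ell_0}$ and $p^\pi_{in}$ by $g_i^-$ and $g_i^+$. For $\ell_0<\ell<in$, put $\tau'_\ell=n^2(p^\pi_\ell-q^\pi_\ell)$. The entries of $v$ along this segment are
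\begin{align*}
&g_i^-+\tau_{\ell_0+1}/\sqrt n&&\text{at }q^\pi_{\ell_0},&
&\tau'_\ell-\tau_\ell&&\text{at }p^\pi_\ell,\\
&g_i^+-\tau_{in}/\sqrt n&&\text{at }p^\pi_{in},&
&\tau_{\ell+1}-\tau'_\ell&&\text{at }q^\pi_\ell.
\end{align*}
Let $\nu_i$ be the norm of these $2n$ entries, so that $\sum_i\nu_i^2\le\|v\|^2$. Add the entries with weight $1$ at the two ends and weight $n^{-1/2}$ elsewhere. All $\tau_\ell$ and $\tau'_\ell$ cancel, and the weight vector has norm at most $2$. Since $g_i^-$ and $g_i^+$ are both nonpositive,
\begin{equation}\label{eq:gpm}
|g_i^-|+|g_i^+|\le2\nu_i.
\end{equation}
The first entry now gives $|\tau_{\ell_0+1}|\le3\sqrt n\,\nu_i$. Partial sums of the interior entries are at most $\sqrt{2n}\,\nu_i$ in absolute value. Thus all $|\tau_\ell|$ and $|\tau'_\ell|$ on the segment are at most $5\sqrt n\,\nu_i$.

\emph{Step 3: each relay follows the previous one.} By Step 2 and \eqref{eq:vsmall}, $\|\tau\|\le5n\|v\|<\vartheta n$. If some link exceeded $\delta_0$, we would have $\|\tau\|=\vartheta n$. Hence $b(x)\le\delta_0$, and
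\begin{equation}\label{eq:taut}
q^\pi_{(i-1)n}-p^\pi_{in}=\sqrt n\Big(\sum_{\ell_0<\ell\le in}b_\ell(x)+\sum_{\ell_0<\ell<in}\frac{\tau'_\ell}{n^2}\Big)\le\frac14+5\nu_i\le0.55.
\end{equation}

\emph{Step 4: conclusion.} The vector $g$ vanishes at ordinary indices and at decoys. On the relay $q$-coordinates that belong to no link, it equals $v$. With \eqref{eq:gpm} this gives $\|g\|\le2\|v\|\le0.12$ and $\|\hat x-x\|\le0.06$. By Step 1 and \eqref{eq:taut}, the point $\hat x$ satisfies every hypothesis of Lemma \ref{lem:W}(b) except possibly $p^\pi_{nT}<5$. Since $\|g\|<1/2$, that hypothesis fails. Therefore $p^\pi_{nT}\ge5-0.06$ at $x$.\hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\emph{Scaling.} If $\rho\ge m$, put $(f^\circ,h^\circ)=(Q,V+H_\pi)$. Otherwise put $(f^\circ,h^\circ)=(Q+V,H_\pi)$. Let $r=500\eps/\omega$, $z^0=0$, and
\[
f(z)=50\eps r f^\circ(z/r),\qquad h(z)=50\eps r\,h^\circ(z/r).
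\]
This multiplies slopes by $50\eps$ and curvatures by $\omega/10$. The loss does not depend on $\pi$. Choose
\[
T=\Big\lfloor\frac{\cT}{2\cdot10^5}\Big\rfloor-1,\qquad n=2\Big\lfloor\min\Big\{\frac G{600\eps},\sqrt{\frac L\omega}\Big\}\Big\rfloor.
\]
For large $C$ we have $T\ge1$, $n\ge2$ and $nT/2\ge c\,\cT\cK$.

By Lemmas \ref{lem:W} and \ref{lem:moreau}, $V$ is $2$-smooth and $(\Lambda+1)$-Lipschitz, with $V(0)\le0$ and $V\ge-8(T+1)$. So the part containing $V$ is $\omega$-weakly convex after scaling, and the other part is convex. The smoothness constant of $f$ is at most $(2n^2+2)\omega/10\le L$. The initial gap is at most $8(T+1)\cdot50\eps r\le\Delta$. The Lipschitz constant of $h$ is at most $50\eps(3n+5\Lambda+9)$. This is at most $G$, because $150n\eps\le G/2$ and $G^2\ge C\eps^2\log\cT$. Assumptions \ref{a1}--\ref{a3} therefore hold.

We now work in the unscaled variables. By Lemma \ref{lem:stat}, a successful output satisfies
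\begin{equation}\label{eq:success}
\|x\|\le2R+1,\qquad p^\pi_{nT}\ge3.
\end{equation}
When $h^\circ$ contains $V$, admissible step sizes become smaller than $1/10$. Otherwise $h^\circ$ is convex. In both cases, all proximal objectives below are strongly convex.

\emph{Truncation.} Let $\ell<nT$ be odd, and hence ordinary. Define $h^{(\ell)}$ like $h^\circ$ with two changes: the links $b_j$ with $j>\ell$ are omitted, and at relays $j>\ell$ all entries of $p_j$ count as decoys. Then $h^{(\ell)}$ depends only on $\pi_1,\dots,\pi_\ell$. It involves the block $q_\ell$ only through $\|x\|$.

Call $x$ \emph{$\ell$-safe} if $\|x\|>2R$, or if $|q^\pi_\ell|$ and all $|p^\pi_j|,|q^\pi_j|$ with $j>\ell$ are less than $\delta_0/2$. In the first case, only the radial term of \eqref{eq:H} is active, in both $h^\circ$ and $h^{(\ell)}$. In the second case, the omitted links are less than $\delta_0$ and the added decoys are less than $1$. So $h^\circ=h^{(\ell)}$ in a neighborhood of every $\ell$-safe point.

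\emph{Simulation.} Let $\pi$ be uniform, and fix the random seed of a method with at most $nT/2$ calls. Consider the simulated run in which the $s$th call is answered using $h^{(\ell)}$ with $\ell=2s-1$. Let $y_s$ be the query and $x_s$ the returned proximal point. Then $y_s$ is independent of $(\pi_j)_{j\ge\ell}$, and $x_s$ is independent of $(\pi_j)_{j>\ell}$. If a vector $a\in\R^D$ with $\|a\|\le2R$ is independent of $\pi_j$, then
\begin{equation}\label{eq:hit}
\Pr\big(|a[\pi_j]|\ge\delta_0/2\big)\le\frac{16R^2}{\delta_0^2D}.
\end{equation}
This bounds every way in which $y_s$ or $x_s$ can fail to be $\ell$-safe, except through the entry $q^\pi_\ell$ of $x_s$. For that entry, the optimality condition shows that the block $q_\ell$ of $x_s$ is a scalar multiple of the block $q_\ell$ of $y_s$. Let $a$ be the latter block rescaled to norm $2R$, or $a=0$ if it vanishes. If $\|x_s\|\le2R$, the entry is at most $|a[\pi_\ell]|$ in absolute value, and \eqref{eq:hit} applies again.

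By a union bound, all $y_s$ and $x_s$ are safe except with probability $\mathcal O(n^2T^2R^2/(\delta_0^2D))$. On this event, $h^\circ(y_s)=h^{(\ell)}(y_s)$. Also, $x_s$ is a local minimizer of the true proximal objective, and hence is the true proximal point. By induction, the true and simulated runs coincide.

The simulated output is independent of $\pi_{nT}$, so it satisfies \eqref{eq:success} with probability at most $(2R+1)^2/(9D)$. For $D$ large in terms of $n$ and $T$, the two probabilities sum to at most $1/10$. Averaging over the seed proves the lower bound, and Theorem \ref{thm:upper} with $\sigma=0$ completes \eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem \ref{thm:window}}\label{app:window}
\emph{Basic steps.} Since $f$ is known, we may take $\sigma=0$. Let $\lambda=8\omega$, $e=\eps/4$ and $x^+=\mathrm{Stage}(x,\lambda,1/4,e/2)$. Computing $x^+$ and $\phi(x^+)$ takes $\mathcal O(\cK)$ calls. If $\lambda\|x^+-x\|\le e$, then \eqref{eq:sc} gives $\cG_\lambda(x)\le e+\sqrt{8/3}\,(\cG_\lambda(x)/4+e/2)$. Hence $\cG_\lambda(x)\le\eps$, and the method returns $x$. Otherwise \eqref{eq:stage} and \eqref{eq:sc} give
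\[
\phi(x)-\phi(x^+)\ge\frac\lambda2\|x^+-x\|^2-\frac{e^2}{4\lambda}\ge\frac\lambda4\|x^+-x\|^2,
\]
and the method moves to $x^+$. We call this move a \emph{basic step}.

Measure lengths in units of $e/\lambda$ and values in units of $e^2/(4\lambda)$. Define the \emph{level} of $x$ as $\tau(x)=\phi(z^0)-\phi(x)$. A basic step raises the level by at least $1$, and by at least its own length. In these units $h$ is $M$-Lipschitz with $M=16G/\eps\ge1$. All levels are less than $T$, the least power of $4$ exceeding $512\cT$. Put $q=(M^2/\log_2T)^{1/5}$. If $q>1$, the claim follows from Theorem \ref{thm:upper}, so assume that $q\le1$.

For any $y$, let $\Pi(y)$ minimize $f+2M\|\cdot-y\|$. This function is coercive because $f\ge\inf\phi-h$, and computing $\Pi(y)$ needs no proximal call. The definition of $\Pi(y)$ and the Lipschitz bound on $h$ give, for every $x$,
\begin{equation}\label{eq:ek}
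\tau(\Pi(y))\ge\tau(x)-3M\|x-y\|+M\|\Pi(y)-y\|.
\end{equation}

\emph{The method.} Call a move \emph{admissible} if it raises the level and its length is at most twice the rise. Basic steps are admissible, and the method makes only admissible moves. Interpolating the visited points linearly in their levels therefore gives a $2$-Lipschitz curve $X$. We extend it to $[0,T]$ by keeping it constant after the last point.

Consider the half-open dyadic intervals $I=[a,a+\ell)\subset[0,T)$ with $\ell\ge\sqrt T$, and put $k_I=\lceil q\ell\rceil$. Suppose that the method has just completed the $k_I$th basic step whose starting level lies in $I$, and has arrived at level $b$. It then evaluates $\phi$ at the candidates $\Pi(y_j)$, where
\[
y_j=X(b)+j\,\frac{q\ell}{32M}\cdot\frac{X(b)-X(a)}{b-a},\qquad 0\le j\le\lceil32M/q\rceil.
\]
Among all candidates generated at this moment, over all $I$, it moves to the admissible one of highest level, if there is one. It then resumes the basic steps.

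\emph{Flat intervals contain few basic steps.} Let $\beta_I$ be as in Lemma \ref{lem:flat} for the final curve. We claim that if $\beta_I\le q^2\ell/(64M)$, then at most $2k_I$ basic steps start in $I$. Suppose otherwise, and let $b'\in I$ be the starting level of step number $2k_I+1$. There are $k_I$ basic steps between the levels $a$ and $b$, and $k_I$ more between $b$ and $b'$. Basic steps have speed at most $1$, so
\[
b-a\ge q\ell,\qquad b'-b\ge q\ell,\qquad\|X(b')-X(b)\|\le2(b'-b)-q\ell.
\]
The slope $(X(b)-X(a))/(b-a)$ has norm at most $2$. It differs from the slope of the affine interpolant on $I$ by at most $2\beta_I/(q\ell)$. Hence some $y=y_j$ satisfies
\[
\|y-X(b')\|\le2\beta_I+\frac{2\beta_I}q+\frac{q\ell}{16M}\le\frac{q\ell}{8M}.
\]
The point $X(b')$ was visited and has level $b'$. So \eqref{eq:ek} gives $\tau(\Pi(y))\ge b'-\frac38q\ell+\|\Pi(y)-y\|>b$. Consequently,
\[
\|\Pi(y)-X(b)\|\le\|\Pi(y)-y\|+\tfrac18q\ell+2(b'-b)-q\ell\le2\big(\tau(\Pi(y))-b\big).
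\]
The candidate $\Pi(y)$ was thus admissible, and the method moved from level $b$ to a level of at least $b'-\frac38q\ell$. The next $k_I$ basic steps then end above level $b'$. This contradicts the definition of $b'$ and proves the claim.

\emph{Counting.} There are at least $\frac12\log_2T$ dyadic lengths $\ell\ge\sqrt T$. By Lemma \ref{lem:flat}, one of them satisfies $\sum_{|I|=\ell}\beta_I^2/\ell\le24T/\log_2T$. At this length, the intervals with $\beta_I>q^2\ell/(64M)$ have total length $\mathcal O(M^2T/(q^4\log_2T))=\mathcal O(qT)$. At most $\ell$ basic steps start in each of them. By the claim, at most $2qT+2\sqrt T$ basic steps start in the other intervals.

There are fewer than $2\sqrt T$ intervals in all, so the candidates cost $\mathcal O(\sqrt TM/q)$ calls. Since $1\le M\le\sqrt{\log_2T}$ and $q\ge(\log_2T)^{-1/5}$, both $\sqrt T$ and $\sqrt TM/q$ are $\mathcal O(qT)$. The method therefore makes $\mathcal O(qT\cK)$ calls, as required.\hfill$\square$

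\begin{thebibliography}{99}
\bibitem{yuan} H. Yuan, M. Zaheer, and S. Reddi, ``Federated composite optimization,'' in \emph{Proc. ICML}, 2021.
\bibitem{fedcanon} Y. Zhou, J. Zhong, X. Shi, G. Wen, and X. Yu, ``FedCanon: Non-convex composite federated learning with efficient proximal operation on heterogeneous data,'' arXiv:2504.11903, 2025.
\bibitem{fednmap} K. Huang, S. Pu, and K. H. Johansson, ``Achieving linear speedup for composite federated learning,'' arXiv:2602.03357, 2026.
\bibitem{feddr} Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, ``FedDR: Randomized Douglas--Rachford splitting algorithms for nonconvex federated composite optimization,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{dai} S. Dai, J. Pan, and M. Yan, ``Relative-error composite federated optimization with one server-side proximal step per round,'' arXiv:2611.04448, 2026.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!,'' in \emph{Proc. ICML}, 2022.
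\bibitem{guo} L. Guo, S. A. Alghunaim, K. Yuan, L. Condat, and J. Cao, ``Achieving linear speedup with ProxSkip in distributed stochastic optimization,'' arXiv:2310.07983.
\bibitem{catalyst} C. Paquette, H. Lin, D. Drusvyatskiy, J. Mairal, and Z. Harchaoui, ``Catalyst for gradient-based nonconvex optimization,'' in \emph{Proc. AISTATS}, 2018.
\bibitem{kong} W. Kong, J. G. Melo, and R. D. C. Monteiro, ``Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs,'' \emph{SIAM J. Optim.}, vol. 29, 2019.
\bibitem{lan} G. Lan and Y. Ouyang, ``Accelerated gradient sliding for structured convex optimization,'' arXiv:1609.04905, 2016.
\bibitem{mopes} K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh, ``Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method,'' in \emph{Proc. NeurIPS}, 2020.
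\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I, II,'' \emph{Math. Program.}, vol. 184, 2020, and vol. 185, 2021.
\bibitem{lipan} J. Li and S. Pan, ``Optimal oracle complexity for weakly convex optimization,'' arXiv:2608.03246, 2026.
\bibitem{wu} Q. Wu, Z. Gu, and J. Yang, ``Lower bounds for nonconvex-concave minimax optimization,'' arXiv:2609.14233, 2026.
\bibitem{panzheng} S. Pan, T. Zheng, and J. Li, ``Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization,'' arXiv:2609.14235, 2026.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{barrier} ``The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness,'' arXiv:2612.32206, 2026.
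\bibitem{davis} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol. 29, 2019.
\bibitem{gasnikov} A. V. Gasnikov and Y. Nesterov, ``Universal method for stochastic composite optimization problems,'' \emph{Comput. Math. Math. Phys.}, vol. 58, 2018.
\bibitem{nesterov} Y. Nesterov, ``Smooth minimization of non-smooth functions,'' \emph{Math. Program.}, vol. 103, 2005.
\bibitem{bohm} A. B\"ohm and S. J. Wright, ``Variable smoothing for weakly convex composite functions,'' \emph{J. Optim. Theory Appl.}, vol. 188, 2021.
\bibitem{allenzhu} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
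\bibitem{bourgain} J. Bourgain, ``The metrical interpretation of superreflexivity in Banach spaces,'' \emph{Israel J. Math.}, vol. 56, 1986.
\bibitem{dorronsoro} J. R. Dorronsoro, ``A characterization of potential spaces,'' \emph{Proc. Amer. Math. Soc.}, vol. 95, 1985.
\bibitem{jones} P. W. Jones, ``Rectifiable sets and the traveling salesman problem,'' \emph{Invent. Math.}, vol. 102, 1990.
\bibitem{clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\end{thebibliography}
\end{document}
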